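# Minimax Limits of Sensitivity-Adjusted Conditional Independence Testing for Gaussian Data under Additive Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

When $q$ conditioning variables are measured with error, a certified signal-to-noise ratio (SNR) $s_0$ confines the residual covariance under latent conditional independence to an interval. Sajadi (2026) tests against a Loewner envelope of this interval. That envelope does not use the independence of the errors across conditioners and can be much too wide. We determine how much of the slack a test can recover from $n$ observations. The data are Gaussian with covariance eigenvalues in a fixed interval, and $t=1/(1+s_0)$ is small enough to keep every admissible latent covariance of the conditioners uniformly positive definite. For $q\le n/2$, the minimax separation from the sharp interval has order $n^{-1/2}+tq^{1/4}/\sqrt n$ under a Loewner certificate alone, and order $n^{-1/2}+t\sqrt{q/n}$ if the errors are also independent. For independent errors with a coordinate-wise certificate, it has order
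$$n^{-1/2}+t\sqrt{q/(n\log (eq))}+t\min\{t,\sqrt{q/n}\}.$$
The last term is obtained by embedding a low-density code in the precision matrix of the conditioners, and it persists when that matrix is known. If the conditioners are known to have identity covariance and $t$ is fixed, the sharp interval is consistently estimable for $q=o(n\log n)$. In the same setting with $q/(n\log n)\to\infty$, no valid test improves uniformly on the signed Loewner interval by any constant factor. Finally, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, polynomial-time tests with polynomially many observations need separation of order at least $t^2$ under independent errors.

## 1 Introduction

Constraint-based causal discovery rests on conditional independence tests, and the variables entering those tests are often measured with error. Suppose that we observe $n$ independent copies of
$$X=X^*+\epsilon_X,\qquad Y=Y^*+\epsilon_Y,\qquad Z=Z^*+\epsilon_Z\in\mathbb R^q,$$
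and wish to test $X^*\perp\!\!\!\perp Y^*\mid Z^*$. Regression on $Z$ removes only part of the influence of $Z^*$, so the residual covariance $C$ of $X$ and $Y$ can be nonzero under the null.

Sajadi [19] bounds this leakage using an external lower bound $s_0$ on the SNR, and rejects when $|C|$ significantly exceeds the bound. In linear models the bound is $\|u\|\|v\|/s_0$, where $\|u\|^2$ and $\|v\|^2$ are the variances of $X$ and $Y$ explained by $Z$. The level guarantee for this test is pointwise, with $q$ fixed. Its power falls as $q$ grows, which [19] attributes to collinearity among the conditioners.

There is visible room for improvement. Let $Z$ have identity covariance, let $X$ load on its first half, and let $Y$ load on its second half. With independent errors, as assumed in [19], no leakage is possible. Yet the envelope has order $t=1/(1+s_0)$ and does not shrink with $n$. One would like to test against the sharp leakage interval instead. We show that this has a statistical cost that grows with $q$, even for well-conditioned covariances, and we find its exact order.

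We make four contributions, all in the Gaussian model of Assumption 3.1. First, for $q\le n/2$ we determine the minimax separation under three SNR certificates, up to constants and simultaneously in $n$, $q$ and $t$ (Theorem 3.3). Under the error assumptions of [19], a gap of order $t$ can be reduced to $n^{-1/2}+t\sqrt{q/n}$, and no further. Second, we give two examples that explain the cost. In one, the sharp envelope measures the distance from a sign vector to an error-correcting code. The other is the law just described, at which no valid test detects effects much smaller than $t^2\sqrt{q/n}$ when $q\le n$ is large. Third, for a known identity covariance and fixed $t$, we locate at $q\asymp n\log n$ the dimension beyond which the signed Loewner interval of [19] cannot be uniformly improved (Theorem 4.1). Fourth, under independent errors and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, polynomial-time tests pay an additional $t^2$ (Theorem 4.2).

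Section 2 discusses earlier work. Section 3 gives the model, the rates and the examples. Section 4 treats known designs and computation, and Section 5 lists limitations. The main proofs are in Appendix A, with three auxiliary lemmas in Appendix B.

## 2 Related Work and Positioning

**Errors-in-Variables Bounds.** Klepper and Leamer [13] studied the regression coefficients compatible with uncorrelated errors. Bekker, Kapteyn and Wansbeek [2] obtained an ellipsoid from an upper bound on the error covariance, and Leamer [15] contrasted diagonal and nondiagonal error covariances. Blom et al. [4] used bounds on the error variance in causal discovery. The signed interval in (2) below is from [19, Remark 3.8]. These works construct bounds. We ask how accurately the sharp bounds can be learned as $q$ grows, and we know of no earlier minimax result on that question.

**Nonsmooth Functionals and Tolerant Testing.** Lepski, Nemirovski and Spokoiny [16] and Cai and Low [6] showed that approximation methods gain a logarithmic factor over plug-in estimation of an $L_1$ or $\ell_1$ norm. Kania et al. [12] study the related tolerant testing problems. Our logarithmic term is of this type, and Lemma B.3 is a version of the trigonometric estimator in [16]. We also use standard sign mixtures [11], random covariance spikes [7], moment estimators for known designs [9], and priors with matching characteristic functions, as in deconvolution [17].

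The $\ell_1$ analogy gives the wrong rate at a fixed SNR: interactions among the conditioners remove the logarithmic gain altogether. Specially constructed functionals that resist bias correction are known from Nemirovski's work and its extension in [14]. Here the functional is prescribed by the measurement error model.

**Codes and Hardness.** Our construction combines Gallager's codes [10], the parity gadget of Cai, Fürer and Immerman [5], and the link between dual distance and limited independence [1]. Hardness of problems involving interval matrices is classical [18]. Theorem 4.2 identifies the order of separation at which it applies here.

## 3 Minimax Separation from the Sharp Leakage Interval

### 3.1 Data Model and SNR Certificates

**Assumption 3.1 (Gaussian Model).** Fix $\alpha\in(0,1/2)$, $\Lambda>1$ and $\tau\in(0,1)$. The latent vector, $\epsilon_X$, $\epsilon_Y$ and $\epsilon_Z$ are independent and centered Gaussian. The covariance $\Gamma$ of $(X,Y,Z)$ belongs to
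$$\mathcal G=\{\Gamma:\Lambda^{-1}I\preceq\Gamma\preceq\Lambda I\},$$
and $t=1/(1+s_0)$ satisfies $0<t\le\tau/\Lambda^2$.

Unless stated otherwise, implied constants depend only on $(\alpha,\Lambda,\tau)$. Unmarked norms are Euclidean or operator norms. Put $\nu=1/s_0=t/(1-t)\asymp t$.

Let $\Sigma=\operatorname{Var}(Z)$ and $E=\operatorname{Var}(\epsilon_Z)$. We consider a Loewner, a diagonal Loewner and a box certificate:
$$
\begin{aligned}
\mathcal E_{\rm L}&=\{E:0\preceq E\preceq t\Sigma\},\\
\mathcal E_{\rm D}&=\{E\text{ diagonal}:0\preceq E\preceq t\Sigma\},\\
\mathcal E_{\rm B}&=\{E\text{ diagonal}:0\le E_{ii}\le t\Sigma_{ii}\}.
\end{aligned}
$$
Certificate D corresponds to Assumptions 3.1 and 3.3 of [19]. Certificate B is the coordinate-wise bound from which [19] derives a directional one. Certificate L is all that its linear envelope uses.

Write $X=\gamma_X^\top Z+R_X$ and $Y=\gamma_Y^\top Z+R_Y$ for the observable regressions. Let $V$ be the covariance matrix of $(R_X,R_Y)$, with off-diagonal entry $C$. The latent partial covariance is $\Gamma_{XY}-\gamma_X^\top\Sigma(\Sigma-E)^{-1}\Sigma\gamma_Y$, which rearranges to
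$$
\operatorname{Cov}(X^*,Y^*\mid Z^*)=C-f(E),\qquad f(E)=\gamma_X^\top M(E)\gamma_Y,\qquad M(E)=(I-E\Sigma^{-1})^{-1}E. \tag{1}
$$
Every certified $E$ has $\|E\|\le\tau/\Lambda$. Hence $\Gamma-\operatorname{diag}(0,0,E)\succ0$, and $E$ is realized by a latent Gaussian model.

For $\star\in\{\mathrm L,\mathrm D,\mathrm B\}$, let $\Delta_\star^-\le0\le\Delta_\star^+$ be the minimum and maximum of $f$ on the convex set $\mathcal E_\star$. The identified interval for the latent partial covariance is $[C-\Delta_\star^+,\,C-\Delta_\star^-]$. Thus $\Gamma$ is compatible with latent conditional independence exactly when $C\in[\Delta_\star^-,\Delta_\star^+]$. We call such a $\Gamma$ *null*.

Two cases have closed forms. With $Q=\Sigma^{-1/2}E\Sigma^{-1/2}$, we have $M(E)=\Sigma^{1/2}Q(I-Q)^{-1}\Sigma^{1/2}$. Under L, therefore, $M(E)\preceq E/(1-t)$, and $M(E)$ ranges over $0\preceq M\preceq\nu\Sigma$. It follows that
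$$
\Delta_{\rm L}^\pm=\tfrac\nu2\big(u^\top v\pm\|u\|\|v\|\big),\qquad u=\Sigma^{1/2}\gamma_X,\quad v=\Sigma^{1/2}\gamma_Y. \tag{2}
$$
For diagonal $E$, factoring out $I-E$ gives
$$
M(E)=\big(I-F(\Sigma^{-1}-I)\big)^{-1}F,\qquad F=E(I-E)^{-1}. \tag{3}
$$
In particular, when $\Sigma=I$,
$$
\Delta_{\rm D}^\pm=\Delta_{\rm B}^\pm=\tfrac\nu2\sum_i\big(\gamma_{X,i}\gamma_{Y,i}\pm|\gamma_{X,i}\gamma_{Y,i}|\big). \tag{4}
$$

**Definition 3.2 (Minimax Separation).** The *separation* of $\Gamma$ is the distance from $C$ to $[\Delta_\star^-,\Delta_\star^+]$. A possibly randomized test is *valid* if it rejects with probability at most $\alpha$ at every null $\Gamma\in\mathcal G$. Let $\rho_\star$ be the infimum of those $\rho$ for which some valid test has power at least $1-\alpha$ at every $\Gamma\in\mathcal G$ with separation at least $\rho$.

### 3.2 The Three Rates

**Theorem 3.3 (Minimax Rates).** *Let Assumption 3.1 hold and let $1\le q\le n/2$.*

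(i) ***Testing:***
$$
\begin{aligned}
\rho_{\rm L}&\asymp \frac1{\sqrt n}+\frac{t\,q^{1/4}}{\sqrt n},\\
\rho_{\rm D}&\asymp \frac1{\sqrt n}+t\sqrt{\frac qn},\\
\rho_{\rm B}&\asymp \frac1{\sqrt n}+t\sqrt{\frac q{n\log(eq)}}+t\min\Big\{t,\sqrt{\frac qn}\Big\}.
\end{aligned}
$$

(ii) ***Estimation:*** *These are also the minimax rates for estimating both endpoints of the identified interval with confidence $1-\alpha$.*

(iii) ***Known Conditioner Law:*** *Under D and B, the lower bound of order $t\min\{t,\sqrt{q/n}\}$ holds on a subfamily of $\mathcal G$ in which $\Sigma$ and $\gamma_X$ are fixed, and $\Sigma^{-1}$ has at most 49 nonzero entries per row.*

*Proof.* See Appendices A.1 and A.3.

**Interpretation.** Root-$n$ inference requires an SNR of order $q^{1/4}$ under L and of order $\sqrt q$ under D. Plug-in estimation of the sharp envelope is rate optimal under D, and under B whenever $t\ge\sqrt{q/n}$. The rates measure distance from different intervals. Assuming independence never hurts, since a test valid under L is valid under D, but the narrower interval is harder to locate.

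### 3.3 An Envelope That Measures Distance to a Code

Write $\Gamma(\Sigma,\gamma_X,\gamma_Y,C)$ for the covariance with these parameters and unit residual variances. Fix a rational constant $r\in(0,1/8]$, depending only on $(\Lambda,\tau)$, so small that $\nu r\le1$ and
$$
\Gamma(\Sigma,\gamma_X,\gamma_Y,C)\in\mathcal G\quad\text{whenever}\quad \|\Sigma-I\|,\ \|\gamma_X\|,\ \|\gamma_Y\|,\ |C|\le4r .
$$

Let $S_1,\dots,S_N\subset[k]$ have a common size $d\in\{2,3\}$, with each $i\in[k]$ lying in between one and six of them. They define the code
$$
\mathcal C=\Big\{\Big(\prod_{i\in S_j}z_i\Big)_{j\le N}:z\in\{\pm1\}^k\Big\}.
$$
For $\zeta\in\{\pm1\}^N$, let $\operatorname{dist}(\zeta)$ be its Hamming distance to $\mathcal C$, divided by $N$.

Let $q\ge14N$. Use one conditioner for each pair $(j,a)$ with $j\le N$ and $a\in\{\pm1\}^{S_j}$, and one for each pair $(i,b)$ with $i\le k$ and $b\in\{\pm1\}$. Define a symmetric matrix $A$ by $A_{(j,a),(i,b)}=a_ib$ for $i\in S_j$, with all entries not determined by this rule equal to zero. For small $\kappa>0$ and $\varepsilon\in[0,1]$, set
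$$
\begin{gathered}
\Sigma^{-1}=I+\kappa A,\qquad \gamma_{X,(j,a)}=\gamma_{Y,(i,b)}=\frac r{\sqrt N},\\
\gamma_{Y,(j,a)}=-\frac{r\kappa\nu}{\sqrt N}\Big(d-1+\varepsilon\,\mathbf 1\Big\{\prod_{i\in S_j} a_i\ne\zeta_j\Big\}\Big).
\end{gathered}\tag{5}
$$
All other slopes are zero. Each row of $A$ has at most 48 nonzero entries. For small $\kappa$, the norms $\|\Sigma-I\|$, $\|\gamma_X\|$ and $\|\gamma_Y\|$ are therefore at most $4r$.

**Proposition 3.4 (Code Envelope).** *Under Assumption 3.1, fix certificate D or B. Let $\Delta(\zeta,\varepsilon)$ be the upper leakage endpoint for (5), let $\Delta_0$ be its value at $\varepsilon=0$, and put $\eta=r^2\kappa\nu^2$. For all sufficiently small $\kappa$,*
$$
\Delta_0=\eta\,(1+O(\kappa)),\qquad \Delta(\zeta,\varepsilon)=\Delta_0-\eta\,\varepsilon\,\big(\operatorname{dist}(\zeta)+O(\kappa)\big),
$$
*uniformly in the set system, $q$, $t$, $\zeta$ and $\varepsilon$.*

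*Proof.* See Appendix A.2.

The error in the second formula is proportional to $\varepsilon$. This matters because $\varepsilon$ must shrink with $n$ to hide $\zeta$ in the sampling noise. A series expansion alone leaves an error that does not shrink, and an exact symmetry of the construction removes it.

### 3.4 A Point-Identified Law without Root-$n$ Power

We return to the example of the introduction.

**Proposition 3.5 (Fixed Alternative).** *Under Assumption 3.1, let $\gamma_X$ equal $r/\sqrt q$ on the first $\lfloor q/2\rfloor$ coordinates, let $\gamma_Y$ equal $r/\sqrt q$ on the others, and let both vanish elsewhere. Under D or B, the identified interval at $\Gamma(I,\gamma_X,\gamma_Y,C)$ is the point $\{C\}$. Nevertheless, for every $\delta>0$ there are $c,q_0>0$ such that every valid test has power at most $\alpha+\delta$ at this law whenever*
$$q_0\le q\le n,\qquad 0<C\le c\,t^2\sqrt{q/n}.$$

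*Proof.* See Appendix A.4.

This applies even to a test designed for this one alternative and given both slope vectors.

## 4 Known Designs and Polynomial-Time Tests

### 4.1 The Threshold $q\asymp n\log n$

When $\Sigma$ is known, testing remains possible for $q>n$. In this subsection we restrict $\mathcal G$ to $\Sigma=I$, where certificates D and B coincide.

**Theorem 4.1 (Optimality of the Loewner Interval).** *Let Assumption 3.1 hold with $\Sigma=I$ known and $t$ fixed, and let $n\to\infty$.*

(i) *If $q=o(n^2)$, then $C$ and $\Delta_{\rm L}^\pm$ have uniformly consistent estimators.*

(ii) *If $q=o(n\log n)$, then so do $\Delta_{\rm B}^\pm$.*

(iii) *If $q/(n\log n)\to\infty$, then for every sequence of tests valid under B there are laws in the model along which*
$$
\Delta_{\rm B}^\pm\to0,\qquad \Delta_{\rm L}^+\to\nu r^2/2,\qquad C/\Delta_{\rm L}^+\to1,
$$
*and the power is at most $\alpha+o(1)$.*

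*Proof.* See Appendix A.5.

For $n\log n\ll q\ll n^2$, a residual covariance at a fixed distance outside the signed Loewner interval is thus detectable. One just inside it can be undetectable, even when the sharp leakage interval shrinks to a point.

### 4.2 The Cost of Computation

The plug-in estimator solves a nonconvex optimization problem. Dropping the nonlinear part of $f$ costs $O(t^2)$, and the next result shows that this loss has the best possible order. A polynomial-time test is a randomized algorithm that reads the data rounded to polynomially many bits.

**Theorem 4.2 (Polynomial-Time Separation).** *Let Assumption 3.1 hold, with $q\le n/2$ and $\star\in\{\mathrm D,\mathrm B\}$.*

(i) *Separation $O(\rho_\star+t^2)$ is attained using matrix computations and either two semidefinite programs (under D) or added Gaussian noise and $2q$ one-dimensional integrals (under B).*

(ii) *Let $n=n(q)$ be polynomially bounded, let $t=t(q)$ be rational, and let both be computable in time polynomial in $q$. There is $c>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time test is valid and has power $1-\alpha$ at all separations of at least $ct^2$, for all large $q$.*

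*Proof.* See Appendix A.6.

## 5 Conclusion, Scope, and Limitations

In the Gaussian model with $q\le n/2$, the slack in the Loewner envelope can be removed down to the rates of Theorem 3.3, and no valid test does better in order. Part of the loss of power with conditioning cardinality is therefore intrinsic, and it occurs without collinearity.

**Distributional Assumptions.** The lower bounds apply to any test valid over a larger class of laws. The upper bounds use Gaussianity and the restriction $t\le\tau/\Lambda^2$. We do not treat nearly singular latent covariances.

**Remaining Regimes.** We do not optimize constants, assume sparse slopes, or resolve the window $q\asymp n\log n$ in Theorem 4.1. The results concern one conditional query and do not give lower bounds for graph recovery.

## Appendix A: Proofs of the Main Results

We write $\mathbf X,\mathbf Y\in\mathbb R^n$ and $\mathbf Z\in\mathbb R^{n\times q}$ for the data.

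### A.1 Proof of Theorem 3.3: Upper Bounds

Suppose both endpoints of the identified interval are estimated within $h$ with probability at least $1-\alpha$. Reject when the lower estimate exceeds $h$ or the upper estimate is below $-h$. This gives $\rho_\star\le2h$. It therefore suffices to prove upper bounds for estimation and lower bounds for testing.

The endpoints are bounded, so we may assume that $n$ exceeds any fixed constant. All $O_P$ bounds below are uniform over $\mathcal G$, $t$ and $q\le n/2$.

Let $\hat\Gamma$ be the sample second-moment matrix, $\hat\Sigma=\mathbf Z^\top\mathbf Z/n$ and $G=(\mathbf Z^\top\mathbf Z)^{-1}$. The singular values of a standard Gaussian $n\times p$ matrix, $p\le n$, lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [8, Theorem II.13]. Hence
$$\|\hat\Gamma-\Gamma\|=O_P(\sqrt{q/n}),\qquad \|G\|=O_P(1/n).$$
Given $\mathbf Z$, the least squares vector $\hat\gamma=(\hat\gamma_X,\hat\gamma_Y)$ has law $\mathcal N(\gamma,V\otimes G)$. It is independent of the residual covariance estimator $\hat V$, and $(n-q)\hat V$ is Wishart with scale $V$ and $n-q$ degrees of freedom. Thus $\|\hat V-V\|=O_P(n^{-1/2})$. This estimates $C$, and it remains to estimate $\Delta_\star^\pm$.

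**Step 1: Certificate L.** Since $u^\top v=\Gamma_{XY}-C$, this term is estimable at rate $n^{-1/2}$. Put $T=\hat\gamma_X^\top\hat\Sigma\hat\gamma_X-q\hat V_{XX}/n$. If $\Pi$ projects onto the columns of $\mathbf Z$ and $\mathbf R=\mathbf X-\mathbf Z\gamma_X$, then
$$
T=\gamma_X^\top\hat\Sigma\gamma_X+\frac{2\gamma_X^\top\mathbf Z^\top\mathbf R}n+\frac{\|\Pi\mathbf R\|^2-q\hat V_{XX}}n=\|u\|^2+O_P\Big(\frac{\|u\|}{\sqrt n}+\frac{\sqrt q}n\Big).
$$
The inequality $|T-a^2|\le ah+h^2$ implies $|\sqrt{T_+}-a|\le2h$ for $a,h\ge0$. So $\sqrt{T_+}$ estimates $\|u\|$ at rate $q^{1/4}/\sqrt n$. Treat $\|v\|$ likewise and use (2).

**Step 2: Plug-in estimation under D and B.** Let $\Gamma,\Gamma'\in\mathcal G$ and $h=\|\Gamma-\Gamma'\|$. Then $\Sigma\preceq(1+\Lambda h)\Sigma'$. If $E$ is certified for $\Gamma$, it follows that $E'=E/(1+\Lambda h)$ is certified for $\Gamma'$, and $\|E-E'\|\lesssim th$.

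The slopes and $\Sigma^{-1}$ are bounded Lipschitz functions on $\mathcal G$. Also $\|E\Sigma^{-1}\|\le\tau$ and $\|E'\Sigma'^{-1}\|\le\tau$. By (1) and the resolvent identity, the two leakages differ by $O(th)$. Exchanging $\Gamma$ and $\Gamma'$ gives
$$|\Delta_\star^\pm(\Gamma)-\Delta_\star^\pm(\Gamma')|\lesssim t\,\|\Gamma-\Gamma'\|.$$
Clip the eigenvalues of $\hat\Gamma$ to $[\Lambda^{-1},\Lambda]$ to obtain $\tilde\Gamma\in\mathcal G$. Weyl's inequality gives $\|\tilde\Gamma-\Gamma\|\le2\|\hat\Gamma-\Gamma\|$. Hence $\Delta_\star^\pm(\tilde\Gamma)$ has error $O_P(t\sqrt{q/n})$. This settles D, and B when $t\ge\sqrt{q/n}$.

**Step 3: Bias correction under B.** Since $\|M(E)-E\|\lesssim t^2$,
$$
\Delta_{\rm B}^\pm=\frac t2\sum_i\Sigma_{ii}\big(\gamma_{X,i}\gamma_{Y,i}\pm|\gamma_{X,i}\gamma_{Y,i}|\big)+O(t^2).
$$
Replacing $\Sigma_{ii}$ by $\hat\Sigma_{ii}$ changes the sum by $O_P(n^{-1/2})$, because $\sum_i|\gamma_{X,i}\gamma_{Y,i}|\lesssim1$.

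For a large constant $K_0$, the event
$$\|G\|\le K_0/n,\qquad\|\hat V-V\|\le K_0/\sqrt n,\qquad\max_i\hat\Sigma_{ii}\le K_0$$
has probability at least $1-\alpha/4$. Condition on $(\mathbf Z,\hat V)$ in this event, and put $\sigma^2=K/n$ with $K$ large. Add independent $\mathcal N(0,\sigma^2I-\hat V\otimes G)$ noise to $\hat\gamma$. This covariance is positive semidefinite on the event; whenever it is not, return zero.

The resulting vector $W$ has law $\mathcal N(\gamma,\sigma^2I+(V-\hat V)\otimes G)$, and
$$\|\sigma^{-2}(V-\hat V)\otimes G\|_F\le K_0^2/K.$$
By Pinsker's inequality, this law is within $\alpha/4$ of $\mathcal N(\gamma,\sigma^2I)$ in total variation when $K$ is large. We may therefore work under the latter law.

The statistic $\sum_i\hat\Sigma_{ii}W_{X,i}W_{Y,i}$ is unbiased for $\sum_i\hat\Sigma_{ii}\gamma_{X,i}\gamma_{Y,i}$, with variance $O(\sigma^2+q\sigma^4)=O(1/n)$. Lemma B.3 with $\Omega^2=\frac14\log(eq)$ estimates the sum of absolute values with bias $O(\sqrt{q/(n\log(eq))})$ and variance $O(\sqrt q/n)$. By Chebyshev's inequality, both endpoints are estimated, with probability at least $1-\alpha$, within a constant multiple of
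$$n^{-1/2}+t\sqrt{q/(n\log(eq))}+t^2. \tag{6}$$
This holds for every admissible $t$, and it settles B when $t<\sqrt{q/n}$. ∎

### A.2 Proof of Proposition 3.4

**Step 1: Expansion.** Write $F=\nu\operatorname{diag}(x)$ in (3), and let $\mathcal X$ be the set of certified $x$. Both certificates allow every diagonal $E$ with entries in $[0,t\lambda_{\min}(\Sigma)]$, and both force $E_{ii}\le t\lambda_{\max}(\Sigma)$. Therefore
$$[0,1-O(\kappa)]^q\subset\mathcal X\subset[0,1+O(\kappa)]^q. \tag{7}$$
Put $y_i=x_{(i,1)}-x_{(i,-1)}$ and define
$$
H(x)=\frac1N\sum_{j,a}x_{(j,a)}\Big(\sum_{i\in S_j}a_iy_i-d+1\Big),\qquad
P_\zeta(x)=\frac1N\sum_{j,a}x_{(j,a)}\mathbf 1\Big\{\prod_i a_i\ne\zeta_j\Big\}.
$$
Both functions are $O(1)$-Lipschitz in the supremum norm on $[0,2]^q$.

The leakage is linear in $\gamma_Y$. It can thus be written as $f_0(x)-\varepsilon f_\zeta(x)$, where neither function depends on $\varepsilon$. Equation (3) gives $M=F+\kappa FAF+O(\kappa^2\nu^3)$ in operator norm. Substituting (5) and writing $\bar x=\min(x,1)$ coordinate-wise, we obtain
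$$
f_0(x)=\eta\big(H(\bar x)+O(\kappa)\big),\qquad f_\zeta(x)=\eta\big(P_\zeta(\bar x)+O(\kappa)\big) \tag{8}
$$
uniformly on $\mathcal X$.

**Step 2: Upper bound.** Maximizing $H-\varepsilon P_\zeta$ over the variables $x_{(j,a)}\in[0,1]$ leaves
$$
\frac1N\sum_{j,a}\Big(\sum_{i\in S_j}a_iy_i-d+1-\varepsilon\mathbf 1\Big\{\prod_i a_i\ne\zeta_j\Big\}\Big)_+ .
$$
This is convex in $y\in[-1,1]^k$, so it is maximized at a vertex $z$. At a vertex only $a=z|_{S_j}$ contributes to the $j$th sum. Hence
$$\max_{[0,1]^q}(H-\varepsilon P_\zeta)=1-\varepsilon\operatorname{dist}(\zeta).$$
By (7) and (8),
$$\Delta_0=\eta(1+O(\kappa)),\qquad \Delta(\zeta,1)=\eta(1-\operatorname{dist}(\zeta)+O(\kappa)).$$
The function $\Delta(\zeta,\cdot)$ is a maximum of affine functions, so it is convex. Consequently
$$\Delta(\zeta,\varepsilon)\le(1-\varepsilon)\Delta_0+\varepsilon\Delta(\zeta,1)=\Delta_0-\eta\varepsilon(\operatorname{dist}(\zeta)+O(\kappa)).$$

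**Step 3: Structure of an exact maximizer.** Let $x$ maximize $f_0$ on $\mathcal X$, so that $H(\bar x)\ge1-O(\kappa)$. Compute $y$ from $\bar x$, and let $z_i$ be the sign of $y_i$, chosen arbitrarily at zero. Put
$$\mu_j=\min_{i\in S_j}|y_i|\in[0,1],\qquad T_j=\sum_{a\ne z|_{S_j}}\bar x_{(j,a)}\in[0,7].$$
The coefficient $\sum_{i\in S_j} a_iy_i-d+1$ is at most $\mu_j$ for $a=z|_{S_j}$ and at most $-\mu_j$ for every other $a$. Thus
$$
1-H(\bar x)\ge\frac1N\sum_j(1-\mu_j+\mu_jT_j)\ge\frac1N\sum_j\min(1,T_j)\ge\frac1{7N}\sum_jT_j .
$$
It follows that
$$P_\zeta(\bar x)\le\frac1N\#\Big\{j:\prod_{i\in S_j}z_i\ne\zeta_j\Big\}+O(\kappa). \tag{9}$$

**Step 4: Symmetry.** For $g\in\{\pm1\}^k$, permute the coordinates by
$$(j,a)\mapsto(j,(a_ig_i)_{i\in S_j}),\qquad(i,b)\mapsto(i,bg_i).$$
This preserves $A$, $\mathcal X$, and both slope vectors at $\varepsilon=0$. It therefore maps $x$ to another exact maximizer of $f_0$, with $z_i$ replaced by $g_iz_i$.

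Choose $g$ so that the fraction in (9) equals $\operatorname{dist}(\zeta)$. Evaluating $f_0-\varepsilon f_\zeta$ at this maximizer gives
$$\Delta(\zeta,\varepsilon)\ge\Delta_0-\eta\varepsilon(\operatorname{dist}(\zeta)+O(\kappa)).\qquad∎$$

### A.3 Proof of Theorem 3.3: Lower Bounds

Put $\delta=(1-2\alpha)/4$. Suppose one prior gives mass at least $1-\delta$ to null laws in $\mathcal G$, and another gives mass at least $1-\delta$ to laws in $\mathcal G$ with separation at least $\rho$. A valid test with power $1-\alpha$ at separation $\rho$ would force the two data mixtures to have total variation distance at least $1-2\alpha-2\delta=2\delta$. Hence a distance of at most $\delta$ implies $\rho_\star\ge\rho$.

In each step, $c>0$ is a sufficiently small constant.

**Step 1: The parametric term.** Compare $\Gamma(I,0,0,0)$ with $\Gamma(I,0,0,c/\sqrt n)$. There is no leakage, and the Kullback–Leibler divergence between the samples is $O(c^2)$. Hence $\rho_\star\gtrsim n^{-1/2}$. This proves all the lower bounds for bounded $q$, so we now assume that $q$ exceeds a large constant.

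**Step 2: Certificate L.** Take $\Sigma=I$, $\gamma_X=re_1$, and $\sigma$ from Lemma B.1. Under the alternative let $\gamma_Y=0$. Under the null let
$$\gamma_Y=c\sigma(q-1)^{-1/4}(0,\xi),$$
with $\xi$ uniform on $\{\pm1\}^{q-1}$. In both cases let $C=\nu rc\sigma(q-1)^{1/4}/2$.

By (2), the random laws are null and the alternative has separation $C$. In the Gaussian shift experiment of Lemma B.1, the $\chi^2$ divergence is
$$\cosh\big(c^2/\sqrt{q-1}\big)^{q-1}-1\le e^{c^4/2}-1.$$
The lemma gives $\rho_{\rm L}\gtrsim tq^{1/4}/\sqrt n$.

**Step 3: Certificate D.** Let $\lambda=c\sqrt{q/n}$, let $\xi$ be uniform on $\{\pm q^{-1/2}\}^q$, and put $\Sigma_\xi=I-\lambda\xi\xi^\top$. Gaussian integration shows that the mixture of $\mathcal N(0,\Sigma_\xi)^{\otimes n}$, relative to $\mathcal N(0,I)^{\otimes n}$, satisfies
$$
1+\chi^2=\mathbb E\big(1-\lambda^2\langle\xi,\xi'\rangle^2\big)^{-n/2}\le\mathbb E\,e^{n\lambda^2\langle\xi,\xi'\rangle^2}\le(1-2c^2)^{-1/2}. \tag{10}
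$$
Here $\xi'$ is an independent copy of $\xi$, and the last step uses that $\langle\xi,\xi'\rangle$ is sub-Gaussian with variance proxy $1/q$. Appending $(X,Y)$ with the same conditional law given $Z$ does not change the divergence.

Take $\gamma_X=\gamma_Y=rq^{-1/2}\mathbf 1$ and $C=\nu r^2$. By (4), the law with $\Sigma=I$ is null. For $\Sigma=\Sigma_\xi$, every $E\in\mathcal E_{\rm D}$ satisfies $\operatorname{tr}(E)/q=\xi^\top E\xi\le t(1-\lambda)$. Since $M(E)\preceq E/(1-t)$,
$$f(E)\le\frac{r^2\operatorname{tr}(E)}{q(1-t)}\le\nu r^2(1-\lambda).$$
The separation is at least $\nu r^2\lambda\asymp t\sqrt{q/n}$.

**Step 4: The logarithmic term under B.** Let $p_1(w)\propto(\sin(w/4)/w)^4$. Its characteristic function $\hat p_1$ is nonnegative and supported on $[-1,1]$. Thus $p_0(w)=p_1(w)(1-\cos2w)$ is also a density, and
$$\hat p_0(\omega)=\hat p_1(\omega)-\tfrac12\big(\hat p_1(\omega-2)+\hat p_1(\omega+2)\big).$$
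The two characteristic functions agree on $[-1,1]$. Both densities are symmetric with finite variance. Let $m_\ell$ be the mean of $w_+$ under $p_\ell$. The identity $\mathbb E|w|=\pi^{-1}\int_{\mathbb R}(1-\hat p(\omega))\omega^{-2}d\omega$ gives $m_0>m_1$.

Take $\Sigma=I$, $\gamma_X=rq^{-1/2}\mathbf 1$ and $\gamma_{Y,i}=hw_i$, where $h=c/\sqrt{n\log(eq)}$. The $w_i$ are independent, with density $p_0$ for the null prior and $p_1$ for the alternative prior. Set $C=\nu rh\sqrt q\,(m_0+m_1)/2$. By (4),
$$\Delta_{\rm B}^+=\nu rh\sqrt q\cdot\frac1q\sum_i(w_i)_+ .$$
By Chebyshev's and Markov's inequalities, with probability at least $1-\delta$ the average is within $(m_0-m_1)/4$ of its mean and $\|\gamma_Y\|\le r$. On this event the first prior gives a null law, and the second gives separation of order $th\sqrt q$. Lemma B.2 bounds the total variation distance. Hence $\rho_{\rm B}\gtrsim t\sqrt{q/(n\log(eq))}$.

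**Step 5: The code term.** We use the following result of Gallager [10, Chapter 2]. There is $\beta>0$ such that, for every sufficiently large multiple $N$ of 6, some $(N/2)\times N$ binary matrix has three ones per column, six ones per row, and no nonzero kernel vector over $\mathbb F_2$ of weight less than $\beta N$.

Take the largest multiple $N$ of 6 with $14N\le q$, and let the $S_j$ be the column supports of such a matrix. Use (5), with $\kappa$ fixed so that both $O(\kappa)$ terms in Proposition 3.4 are at most $1/100$ in absolute value. Set
$$\varepsilon=\min\{1,\,c\nu^{-1}\sqrt{q/n}\},\qquad C=\Delta_0-\eta\varepsilon/100 .$$

Under the null prior, let $\zeta$ be uniform on $\mathcal C$. Then $0\le C\le\Delta(\zeta,\varepsilon)$, so every such law is null.

Under the alternative prior, let $\zeta$ be uniform on $\{\pm1\}^N$. Since $|\mathcal C|\le2^{N/2}$, Hoeffding's inequality gives
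$$\mathbb P\big(\operatorname{dist}(\zeta)\le1/20\big)\le2^{N/2}e^{-0.405N}\le\delta .$$
Outside this event the separation is at least $3\eta\varepsilon/100\asymp t\min\{t,\sqrt{q/n}\}$.

It remains to compare the mixtures. Only $\gamma_Y$ varies, so Lemma B.1 applies. The indicator in (5) equals $(1-\zeta_j\prod_ia_i)/2$. The Gaussian shift experiment therefore has independent sufficient statistics
$$W_j\sim\mathcal N(m\zeta_j,1),\qquad m=\frac{\sqrt2\,r\kappa\nu\varepsilon}{\sigma\sqrt N}\lesssim c .$$
The likelihood ratio of the null mixture to the alternative mixture is
$$
\mathbb E_{\zeta\in\mathcal C}\prod_j\big(1+\zeta_j\tanh(mW_j)\big)=\sum_{J\in\mathcal J}\prod_{j\in J}\tanh(mW_j).
$$
Here $\mathcal J$ consists of the sets $J$ for which $(S_j)_{j\in J}$ covers every $i$ an even number of times. These are the supports of kernel vectors, so each nonempty one has size at least $\beta N$.

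Under the alternative mixture, the variables $\tanh(mW_j)$ are independent and centered, with second moment at most $m^2(1+m^2)\le2m^2$. Distinct products are orthogonal, so
$$\chi^2\le2^N(2m^2)^{\beta N}.$$
This is arbitrarily small for small $c$. The argument applies under both D and B, with $\Sigma$ and $\gamma_X$ fixed. It completes (i) and (ii), and proves (iii). ∎

### A.4 Proof of Proposition 3.5

Point identification follows from (4). Keep $\gamma_X$, $\gamma_Y$ and $C$ fixed, and replace $I$ by $\Sigma_\xi$ from Step 3 of A.3. By (10), the resulting mixture is within $\delta/2$ of the original sample law in total variation if the constant in $\lambda$ is small. We also take $\lambda\le r$.

Let $E=(t/2)\operatorname{diag}(\mathbf 1\{\xi_i>0\})$. It belongs to $\mathcal E_{\rm D}\subset\mathcal E_{\rm B}$ because $\Sigma_\xi\succeq I/2$. With $\lambda'=\lambda/(1-\lambda)$, equation (3) gives
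$$M(E)=F+\frac{\lambda'F\xi\xi^\top F}{1-\lambda'\xi^\top F\xi},$$
where the denominator lies in $(0,1]$. The slopes have disjoint supports, so $\gamma_X^\top F\gamma_Y=0$.

For large $q$, with probability at least $1-\delta/2$ each support contains at least $q/8$ positive entries of $\xi$. Then $\xi^\top F\gamma_X$ and $\xi^\top F\gamma_Y$ are both at least $tr/16$, and $f(E)\ge\lambda t^2r^2/256$. On this event the law is null whenever $0\le C\le\lambda t^2r^2/256$.

A valid test therefore rejects with probability at most $\alpha+\delta/2$ under the mixture, and at most $\alpha+\delta$ at the original law. ∎

### A.5 Proof of Theorem 4.1

**Part (i).** The U-statistic
$$\frac1{n(n-1)}\sum_{\ell\ne\ell'}X_\ell Y_{\ell'}Z_\ell^\top Z_{\ell'}$$
is unbiased for $\gamma_X^\top\gamma_Y$. Its kernel has second moment $O(q)$ and its first-order projections have variance $O(1)$. Its variance is therefore $O(1/n+q/n^2)$. The same construction estimates $\|\gamma_X\|^2$ and $\|\gamma_Y\|^2$. Now use (2) and $C=\Gamma_{XY}-\gamma_X^\top\gamma_Y$.

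**Part (ii).** By (4) and part (i), it suffices to estimate $\sum_i|\gamma_{X,i}\gamma_{Y,i}|$. Take two disjoint subsamples of size $m=\lfloor n/2\rfloor$. On the first, put $W_X=\mathbf Z^\top\mathbf X/m$. Given $\mathbf X$,
$$
W_X\sim\mathcal N\big(a_X\gamma_X,\ \sigma_X^2(I-\gamma_X\gamma_X^\top/\Gamma_{XX})\big),\qquad a_X=\frac{\|\mathbf X\|^2}{m\Gamma_{XX}},\quad\sigma_X=\frac{\|\mathbf X\|}m .
$$
Here $a_X\to1$ in probability, and $\sigma_X=O_P(n^{-1/2})$ is observed. Adding independent rank-one Gaussian noise couples $W_X$ to a vector $W_X'\sim\mathcal N(a_X\gamma_X,\sigma_X^2I)$ with $\|W_X-W_X'\|=O_P(n^{-1/2})$. Define $W_Y$ and $W_Y'$ from the second subsample in the same way.

Apply Lemma B.3 with $\Omega^2=\frac14\log n$, conditionally on the two response vectors. The estimator $\langle\phi_{\sigma_X}(W_X'),\phi_{\sigma_Y}(W_Y')\rangle$ of $a_Xa_Y\sum_i|\gamma_{X,i}\gamma_{Y,i}|$ has bias $O_P(\sqrt{q/(n\log n)})$ and variance $O_P(n^{-3/4}+qn^{-3/2})$. Both tend to zero.

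The same lemma shows that each of the two vectors has norm $O_P(n^{1/8}\sqrt{\log n})$. Each changes by $O_P(n^{-3/8})$ when $W'$ is replaced by the observable $W$. This replacement changes the inner product by $o_P(1)$.

**Part (iii).** By giving surplus coordinates zero slopes, we may assume $q\le n^2$. Then
$$R=\frac{\sqrt q}{9r\sqrt{n\log(eq)}}\to\infty .$$
Let $\mu_0$ be uniform on $\{\pm1\}^2$, and let $\mu_1$ be uniform on $\{(\pm\sqrt2,0),(0,\pm\sqrt2)\}$. Their moments agree through total degree three.

Let $\psi$ be a real Schwartz function on $\mathbb R^2$ whose Fourier transform equals one on the unit disc. Put $h=(\mu_0-\mu_1)*R^{-2}\psi(\cdot/R)$. Taylor's theorem gives $|h(x)|\lesssim R^{-6}(1+\|x\|/R)^{-7}$ for $R\ge1$. Hence
$$\int h=0,\qquad\int\|x\|^j|h(x)|\,dx\lesssim R^{j-4}\quad(0\le j\le4).$$

Normalize $\mu_0+h_-$ and $\mu_1+h_+$, which have equal mass, to probability measures $\pi_0$ and $\pi_1$. Their difference is proportional to $\mu_0-\mu_1-h$, so their characteristic functions agree on the disc of radius $1/R$.

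Under prior $\ell$, let the pairs $(\gamma_{X,i},\gamma_{Y,i})$ be $r/\sqrt q$ times independent draws from $\pi_\ell$. By the choice of $R$ and Lemma B.2, the total variation distance between the data mixtures tends to zero, uniformly over a common value $|C|\le1/2$.

The measures $\pi_\ell$ have bounded fourth moments, and the corrections $h_\pm$ have vanishing mass and second moment. Chebyshev's inequality gives the following limits in probability:

- Under both priors, $\|\gamma_X\|\to r$, $\|\gamma_Y\|\to r$ and $\gamma_X^\top\gamma_Y\to0$.
- The sum $\sum_i|\gamma_{X,i}\gamma_{Y,i}|$ tends to $r^2$ under prior 0 and to zero under prior 1.

By (2) and (4), $\Delta_{\rm B}^+\to\nu r^2/2$ under prior 0. Under prior 1, $\Delta_{\rm B}^\pm\to0$ and $\Delta_{\rm L}^+\to\nu r^2/2$.

Choose $\varepsilon_n\to0$ so slowly that all these quantities are within $\varepsilon_n$ of their limits with probability tending to one. Set $C=\nu r^2/2-\varepsilon_n$. Prior 0 then gives a null law in $\mathcal G$ with probability tending to one. The average power under prior 1 is therefore at most $\alpha+o(1)$. Some law in the high-probability event of prior 1 has the asserted properties. ∎

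### A.6 Proof of Theorem 4.2

**Part (i).** Under B, use the estimator giving (6). Under D, replace $M(E)$ by $E$ in the plug-in estimator from Step 2 of A.1. This changes each endpoint by $O(t^2)$ and makes it the value of a semidefinite program.

**Part (ii).** We use the following consequence of [3]. There is a rational $c_0>0$ such that, given a graph with $N$ edges and maximum degree three and an integer $\ell$, it is NP-hard to distinguish a maximum cut of size at least $\ell$ from one of size at most $\ell-c_0N$. We may assume that there are no isolated vertices and that $c_0N\le\ell\le N$.

Apply (5) with $q=14N$, the edges as the sets $S_j$, $\zeta\equiv-1$ and $\varepsilon=1$. Then $1-\operatorname{dist}(\zeta)=\operatorname{maxcut}/N$. For a small rational constant $\kappa$, Proposition 3.4 gives
$$\big|\Delta_\star^+/\eta-\operatorname{maxcut}/N\big|\le c_0/4 .$$
Set $C=\eta(\ell/N-c_0/4)$. If the maximum cut is at least $\ell$, the law is null. If it is at most $\ell-c_0N$, the separation is at least $\eta c_0/2\asymp t^2$.

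The covariance is rational with polynomial bit length and lies in $\mathcal G$. A rounded sample can be simulated in polynomial time to total variation error $o(1)$, by computing a Cholesky factor and standard normal variables to polynomially many extra bits. Rounding errors then occur only near cell boundaries, and all marginal densities are bounded. Since $\alpha<1/2$, a test of the stated kind would decide the cut problem with bounded error. ∎

## Appendix B: Supplementary Lemmas

**Lemma B.1 (Comparison with a Gaussian Shift).** *For each $\delta>0$ there is $c_\delta>0$ such that the following holds with $\sigma=c_\delta/\sqrt n$. Let $q\le n$, and fix $\Sigma$, $\gamma_X$ and $C$ with $\|\Sigma-I\|\le1/2$ and $|C|\le1/2$. For any two priors on $\gamma_Y$, the total variation distance between the data mixtures of $\Gamma(\Sigma,\gamma_X,\gamma_Y,C)$ is at most $\delta/2$ plus that between the corresponding mixtures of $\mathcal N(\gamma_Y,\sigma^2I)$.*

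*Proof.* The law of $(\mathbf Z,\mathbf X)$ does not depend on $\gamma_Y$. Given this pair,
$$\mathbf Y-C(\mathbf X-\mathbf Z\gamma_X)\sim\mathcal N\big(\mathbf Z\gamma_Y,(1-C^2)I\big).$$
Since $\mathbb E\|\mathbf Z\|^2\lesssim n$, the event $\sigma^2\|\mathbf Z\|^2\le3/4$ has probability at least $1-\delta/2$ for small $c_\delta$. On this event, the displayed vector can be simulated from $W\sim\mathcal N(\gamma_Y,\sigma^2I)$ by adding independent $\mathcal N(0,(1-C^2)I-\sigma^2\mathbf Z\mathbf Z^\top)$ noise to $\mathbf ZW$. The claim follows by data processing. ∎

**Lemma B.2 (Matching Characteristic Functions).** *Fix $|C|\le1/2$. Under each of two priors, let the pairs $(\gamma_{X,i},\gamma_{Y,i})$ be independent and identically distributed. If the two characteristic functions agree on the disc of radius $9\sqrt{n\log(eq)}$, then the data mixtures of $\Gamma(I,\gamma_X,\gamma_Y,C)$ have total variation distance $O(q^{-1}+qe^{-n/8})$.*

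*Proof.* Except with probability $qe^{-n/8}$, every column of $\mathbf Z$ has squared norm at most $2n$. Condition on such a design and change the law of one pair at a time.

By convexity, at step $i$ we may condition on the other pairs and subtract their contributions. A sufficient statistic is then the $i$th pair plus Gaussian noise with covariance $V/\|\mathbf Z_{\cdot i}\|^2\succeq I/(4n)$. After rescaling by $2\sqrt n$, the distance at this step is at most $\|\mu*\varphi\|_1$. Here $\varphi$ is the standard normal density on $\mathbb R^2$, and $\mu$ is a difference of probability measures whose Fourier transform vanishes on the disc of radius $\Omega=\sqrt{20\log(eq)}$.

Fix a smooth function $\chi$ supported in the unit disc and equal to one on the disc of radius $1/2$. Define $g$ by $\hat g(\omega)=(1-\chi(\omega/\Omega))e^{-\|\omega\|^2/2}$. Then $\mu*\varphi=\mu*g$. The Cauchy–Schwarz inequality and Plancherel's theorem give
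$$\|g\|_1\lesssim\|(1+\|x\|^2)g\|_2\lesssim\|\hat g\|_{H^2}\lesssim e^{-\Omega^2/10}\le q^{-2}.$$
Summing over the $q$ steps proves the lemma. ∎

**Lemma B.3 (Estimating Absolute Products).** *For $\sigma,\Omega>0$, define*
$$\phi_\sigma(w)=\frac{2\sigma}\pi\int_0^\Omega\frac{1-e^{\omega^2/2}\cos(\omega w/\sigma)}{\omega^2}\,d\omega .$$
*This function is $2e^{\Omega^2/2}$-Lipschitz, and for $W\sim\mathcal N(a,\sigma^2)$,*
$$0\le\mathbb E\phi_\sigma(W)\le|a|,\qquad|a|-\mathbb E\phi_\sigma(W)\le\frac{4\sigma}{\pi\Omega},\qquad\operatorname{Var}\phi_\sigma(W)\le4\sigma^2e^{\Omega^2}.$$
*Let $W\sim\mathcal N(a,\sigma_1^2I_q)$ and $W'\sim\mathcal N(b,\sigma_2^2I_q)$ be independent, with $\|a\|,\|b\|\lesssim1$ and $\sigma_1,\sigma_2\lesssim n^{-1/2}$. For uniformly bounded weights $c_i$, the statistic $\sum_ic_i\phi_{\sigma_1}(W_i)\phi_{\sigma_2}(W_i')$ estimates $\sum_ic_i|a_ib_i|$ with bias $O(\sqrt{q/n}/\Omega)$ and variance $O(e^{\Omega^2}/n+qe^{2\Omega^2}/n^2)$.*

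*Proof.* In the scalar case,
$$\mathbb E\phi_\sigma(W)=\frac{2\sigma}{\pi}\int_0^\Omega\frac{1-\cos(\omega a/\sigma)}{\omega^2}\,d\omega .$$
The same expression with $\Omega=\infty$ equals $|a|$, which proves the bounds on the mean. The sine integral is bounded by 2, so
$$|\phi_\sigma'|\le\frac2\pi\Big(2+\int_0^\Omega\frac{e^{\omega^2/2}-1}\omega\,d\omega\Big)\le2e^{\Omega^2/2}.$$
This gives the Lipschitz bound and hence the variance bound.

In the vector case, the $i$th product has bias $O((|a_i|+|b_i|)/(\Omega\sqrt n))$. If $v$ bounds the variance of each factor, the product has variance at most $v^2+v(a_i^2+b_i^2)$. Sum over $i$, using independence and $\|a\|_1+\|b\|_1\lesssim\sqrt q$. ∎
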